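# Moments of Polylogarithmic Order Control the Risk of Fixed Quadratic and Conic Recourse around a Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** We measure the cost of recourse by its worst expectation over all distributions that share their mixed moments up to order $k$ with a reference distribution. The reference is Gaussian, or it has independent bounded components and all distributions live on its bounding box. The data are affine in the random vector, and the dual feasible set of the recourse problem is fixed, bounded, and given by a linear matrix inequality of order $m$. This covers linear-quadratic recourse with a random Hessian. For two stages we prove that, with $k=O(\log^2(m/\delta))$, the worst-case cost is at most the reference cost with the noise enlarged by a factor $1+\varepsilon$, plus $\delta$ times a norm of the data. The implied constant depends on $\varepsilon$ and, in the bounded case, on the mass of the marginals near their endpoints. It does not depend on the number of random variables. A semidefinite program of quasi-polynomial size certifies the bound. For $N$ stages of fixed recourse, $m$ is replaced by $\kappa N$, where $\kappa$ is a dual Slater constant. Order $\Omega(\log m)$ is necessary.

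**Keywords** Moment problems · quadratic programs · risk measures · multistage stochastic optimization · sums of squares

**Mathematics Subject Classification (2020)** 90C15 · 90C17 · 90C22

## 1 Introduction

A risk-averse planner chooses $x$ now and pays a recourse cost once a random vector $\tilde z\in\mathbb R^Z$ has been observed. Sun, Liao and Rodrigues [22] model this situation by

$$\text{(P)}\qquad \min_{x\in X}\ f_1(x)+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\psi(x,\tilde z)],$$

where $f_1$ is convex quadratic, $X$ is a polyhedron, and $\mathcal P$ is described by moment and support conditions [25]. The recourse cost has the form introduced by Rockafellar and Wets [19],

$$\psi(x,z)=\max_{w:\,Dw\le p}\Big\{w'[h(z)-T(z)x]-\tfrac12w'H(z)w\Big\},\tag{1}$$

with $h,T,H$ affine in $z$. In [22] the data $D$ and $p$ may be random as well. Here they are fixed.

The purpose of [22] is to escape the curse of dimensionality by means of conic optimization. Its reformulation rests on a strong dual feasibility assumption, under which one vector of second-stage multipliers serves every realization of $\tilde z$. Without such an assumption, even linear recourse with two moments is NP-hard [5]; see [24] for a recent quadratic counterpart. The case of three or more stages is left open in [22].

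Two questions therefore remain. How many orders of moments must be known before the worst case is close to the true cost? How large a conic program then solves the problem with fully adaptive recourse?

Earlier work answers these questions only in part. Marginal information alone can leave a large gap [1], and a moment sequence that does not determine its distribution has limits of its own [10]. Affine policies are optimal in special control models [17, 23]. Polynomial decision rules give semidefinite hierarchies for general problems [3, 6], but we know of no accuracy guarantee for them at a degree polylogarithmic in the size of the problem. Standard bounds for sampled scenario trees grow exponentially with the number of stages [20].

Our main result answers both questions when the moments are those of a Gaussian or bounded product distribution $\mu$ and the set $\{w:Dw\le p\}$ is bounded. Let $Q(x,\theta)$ be the optimal expected recourse cost under $\mu$ with the noise multiplied by $\theta$. Let $Q_k(x)$ be the worst-case cost given the moments up to order $k$, and let $U_k(x)$ be the value of a semidefinite program over decision rules of degree $k$. In the Gaussian case we prove

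$$Q(x,1)\le Q_k(x)\le U_k(x)\le Q(x,1+\varepsilon)+\delta R\qquad\text{for}\quad k\ge C\,\frac{\log(2/\varepsilon)}{\varepsilon^2}\,\log^2\frac{\kappa N}{\delta}.$$

Here $R$ is a norm of the data, $N$ is the number of recourse stages, and $\kappa$ is a dual Slater constant. For two stages, $\kappa$ is simply the size of the recourse problem. The same bound holds for $k$-wise independent distributions with arbitrary finitely supported marginals, and bounded marginals reduce to that case. The proof applies to semidefinite recourse, which is how the random Hessian in (1) is handled. If a small expected violation of each constraint is acceptable, the order $k$ is independent of all dimensions (Theorem 2).

The closest results that we know belong to complexity theory. Limited independence fools halfspaces [11], polynomial threshold functions [13], and circuits of bounded depth [8]. Those results do not cover value functions of programs with auxiliary variables. Lee, Raghavendra and Steurer [16] introduced the approximation of semidefinite-valued functions by squares of low degree, with a degree polynomial in the inverse error. Related approximations for linear programs appear in [9, 15]. Transferring solutions between two distributions by truncation to low degree is the idea of pseudo-calibration [4, 12].

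We use both ideas. The new ingredient is Theorem 1: after slight smoothing, a semidefinite-valued function is close to a sum of squares whose degree is only polylogarithmic in the inverse error.

## 2 Moment-based risk measures and structural assumptions

### 2.1 Notation

A prime denotes the transpose. We write $\mathbb S^m$ for the symmetric matrices of order $m$, $\mathbb S^m_+$ for the semidefinite cone, and $|A|$ for the Frobenius norm. For $A,B\in\mathbb S^m$, $A^-\succeq0$ is the negative part of $A$, and $A\circ B=(AB+BA)/2$. The symbol $\mathbb E$ without subscript refers to $\mu$ unless the context specifies otherwise, and $\|F\|_q=(\mathbb E|F|^q)^{1/q}$. Operators on functions act entrywise on vectors and matrices. The letters $C$ and $c$ denote positive absolute constants.

### 2.2 Assumptions on the set $\mathcal P$

The reference distribution $\mu$ has mean zero. Until Section 4.3 it is of one of two types.

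**(G)** $\mu$ is the standard Gaussian distribution, and $\mathcal V_k$ is the space of polynomials of degree at most $k$.

**(F)** $\mu$ is a product of finitely supported distributions, and $\mathcal V_k$ is the span of the functions on its support that depend on at most $k$ coordinates.

The ambiguity set is

$$\mathcal P_k=\{\mathbb P\text{ on }\operatorname{supp}\mu:\ \mathbb E_{\mathbb P}f=\mathbb Ef\ \text{ for all }f\in\mathcal V_k\}.$$

In case (G) it fixes the mixed moments up to order $k$. In case (F) it consists of the $k$-wise independent distributions with the marginals of $\mu$. The functional $\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}$ is a coherent risk measure.

Call the orthogonal complement of $\mathcal V_{j-1}$ in $\mathcal V_j\subset L^2(\mu)$ *level $j$*. Let $\Pi_j$ be the projection onto it, and put $\Pi_{\le d}=\sum_{j\le d}\Pi_j$.

For $t\ge0$, let $S_tf(z)$ be the expectation of $f$ at a noisy copy of $z$. In case (G) the copy is $e^{-t}z+\sqrt{1-e^{-2t}}\,\tilde\zeta$ with $\tilde\zeta\sim\mu$. In case (F) each coordinate is independently kept with probability $e^{-t}$ and otherwise resampled. The first of the following facts is standard [18, Chapters 8 and 11].

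**(S1)** $S_t$ is a Markov semigroup that preserves $\mu$, and $S_t=\sum_je^{-tj}\Pi_j$. Linear functions lie in level 1. If $f$ depends only on certain coordinates, so does $\Pi_jf$.

**(S2)** If $A\in\mathcal V_K$ and $f$ lies in level $n$, then $Af$ has components only in levels $n-K,\dots,n+K$. This follows from $\mathcal V_i\mathcal V_j\subset\mathcal V_{i+j}$ and orthogonality.

For even $k$, let $\mathcal C_k$ be the cone of finite sums of matrix functions $vv'$ with $v\in(\mathcal V_{k/2})^m$. It is the linear image of a semidefinite cone of Gram matrices of order $m\dim\mathcal V_{k/2}$.

**(S3)** $S_t\mathcal C_k\subset\mathcal C_k$. Indeed, once the noise is fixed, $v$ evaluated at the noisy copy is again in $(\mathcal V_{k/2})^m$, and we may average the Gram matrices.

### 2.3 Assumptions on the recourse

The coordinates of $z$ are revealed in blocks $z^1,\dots,z^N$. A *policy* is a Borel map $y=(y^1,\dots,y^N)$ in $L^2(\mu)$ such that $y^s$ depends only on $z^1,\dots,z^s$. The total recourse cost is

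$$\psi(x,y,z)=\max_{w\in\mathcal W}\,w'[h(z)-T(z)x-By],\qquad\mathcal W=\{w:\ G(w):=G_0-\mathcal Gw\in\mathbb S^m_+\}.\tag{2}$$

Here $h$ and $T$ are affine, while the matrix $B$ and the linear map $\mathcal G$ are fixed. A sum of stage costs of this form is again of this form.

We assume that **$\mathcal W$ is bounded and contains a point $\bar w$ with $G(\bar w)\succ0$ and $B'\bar w=0$**. The *dual Slater constant* is

$$\kappa=\max_{w\in\mathcal W}\operatorname{tr}\big(G(\bar w)^{-1}G(w)\big)\ \ge m.$$

A two-stage problem has $N=1$ and $B=0$, because its second-stage optimization is already contained in (2). In that case let $\bar w$ maximize $\log\det G$ over $\mathcal W$. The optimality condition makes the trace above constant, so $\kappa=m$.

**Example 1** *Let $\{w\in\mathbb R^W:Dw\le p\}$ be given by $V$ strictly satisfiable inequalities and lie in the open ball of radius $\varrho$. Wherever $H(z)\succeq0$, the function (1) equals*

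$$\max_{w,M}\Big\{w'[h(z)-T(z)x]-\tfrac12\langle H(z),M\rangle:\ Dw\le p,\ \begin{bmatrix}1&w'\\w&M\end{bmatrix}\succeq0,\ \operatorname{tr}M\le\varrho^2\Big\},$$

*since $M=ww'$ is then optimal. Thus (P) has the form (2) with $\kappa=m=V+W+2$.*

*Later decisions can be included through a term $-w'By$. If $p>0$, the point $(w,M)=(0,\varrho^2I/(W+1))$ satisfies our assumption for every $B$, and it gives $\kappa=W+2+\max_w\sum_i(1-(Dw)_i/p_i)$.*

For $\theta\ge1$ define

$$Q(x,\theta)=\inf_y\mathbb E\,\psi(x,y(\tilde z),\theta\tilde z),\qquad Q_k(x)=\inf_y\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}\,\psi(x,y(\tilde z),\tilde z).$$

The multistage version of (P) is to minimize $f_1+Q_k$ over $X$. For fixed $x$ we abbreviate $r(z)=h(z)-T(z)x$. Errors are measured against

$$R(x,\theta)=\big\|\omega(r(\theta\tilde z))\big\|_4,\qquad\text{where }\ \omega(v)=\max_{w_1,w_2\in\mathcal W}(w_1-w_2)'v.$$

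The function $\omega$ is a seminorm.

### 2.4 The conic program

For even $k\ge2$ let

$$\begin{aligned}U_k(x)=\inf_{y,Y}\ &\mathbb E\langle G_0,Y\rangle\\ \text{s.t. }\ &\mathcal G^*Y(z)+By(z)=h(z)-T(z)x\quad\text{for all }z\in\operatorname{supp}\mu,\\ &Y\in\mathcal C_k,\quad y\text{ a policy with entries in }\mathcal V_k.\end{aligned}\tag{3}$$

This is a decision-rule program of the kind proposed in [3, 6]. It is a semidefinite program jointly in $(x,y,Y)$, and it uses only the moments that define $\mathcal P_k$. Its size is polynomial in the dimensions of the data and in $\dim\mathcal V_k$. The latter is at most $(Z+1)^k$ in case (G), and at most $(sZ+1)^k$ in case (F) with at most $s$ atoms per marginal.

In the proofs we may assume

$$\bar w=0,\qquad G_0=I.\tag{4}$$

Translating $\mathcal W$ by $-\bar w$ lowers each of $Q$, $Q_k$ and $U_k$ by the same number $\bar w'r(0)$. A congruence then makes $G_0=I$. Neither step changes $R$ or $\kappa$. Under (4) we have $\psi\ge0$, and conic duality [7] gives, for every $v$,

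$$\max_{w\in\mathcal W}w'v=\min\{\operatorname{tr}Y:\ \mathcal G^*Y=v,\ Y\succeq0\}.\tag{5}$$

**Lemma 1** *We have $Q(x,1)\le Q_k(x)\le U_k(x)$ and $Q(x,\theta)\le Q(x,1)+2(1-1/\theta)R(x,\theta)$.*

**Proof.** The first inequality holds because $\mu\in\mathcal P_k$. If $(y,Y)$ is feasible in (3), then $\psi(x,y(z),z)\le\operatorname{tr}Y(z)$ on the support of $\mu$. The right side lies in $\mathcal V_k$, which gives the second inequality.

Since $0\in\mathcal W$,

$$\psi(x,y,\theta z)-\psi(x,y,z)\le\omega(r(\theta z)-r(z))=(1-1/\theta)\,\omega(r(\theta z)-r(0)).$$

Jensen's inequality gives $\omega(r(0))\le R(x,\theta)$, and the last claim follows. □

## 3 Approximation of semidefinite functions by sums of squares

Smoothing a feasible policy preserves its constraints, at the price of shrinking the noise. To make its cost depend only on moments, we must also truncate it to low degree. The difficulty is that a member of $\mathcal P_k$ may be concentrated on a set of negligible $\mu$-measure, where the truncation could be far from feasible. We rule this out by an explicit certificate.

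The first lemma shows that extracting one square leaves a remainder that is smaller by a fixed factor.

**Lemma 2** *Let $a$ be a bounded random matrix in $\mathbb S^m_+$, on any probability space, and let $V=\mathbb E[a^2]-(\mathbb Ea)^2$. Then $0\preceq V\preceq\mathbb E[a^2]$ and*

$$|V|^2\le\tfrac12\,\mathbb E|a^2|^2.$$

**Proof.** For $a,b\in\mathbb S^m_+$ we have

$$|(a-b)^2|\le|a^2-b^2|.\tag{6}$$

This is a known inequality [2], and its proof is short. Let $u_i$ be orthonormal eigenvectors of $a-b$ with eigenvalues $\lambda_i$. Then $u_i'(a^2-b^2)u_i=\lambda_i\,u_i'(a+b)u_i$ and $u_i'(a+b)u_i\ge|\lambda_i|$. Summing the squares of these diagonal entries gives (6).

Put $M=\mathbb E[a^2]$ and $b=M^{1/2}$. We have $V=\mathbb E[(a-\mathbb Ea)^2]$, so $0\preceq V\preceq M$ and $|V|^2\le|M|^2$. Also $\mathbb E[(a-b)^2]=V+(\mathbb Ea-b)^2\succeq V$. By Jensen's inequality and (6),

$$|V|^2\le\mathbb E|(a-b)^2|^2\le\mathbb E|a^2-M|^2=\mathbb E|a^2|^2-|M|^2.$$

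Adding the two bounds on $|V|^2$ completes the proof. □

For a given integer $d$, define a seminorm on $\mathcal C_{4d}-\mathcal C_{4d}$ by

$$\|F\|_*=\inf\{\mathbb E\operatorname{tr}(\Sigma_1+\Sigma_2):\ F=\Sigma_1-\Sigma_2,\ \ \Sigma_1,\Sigma_2\in\mathcal C_{4d}\}.$$

By (S1) and (S3), every $S_t$ is a contraction for this seminorm. If $A$ and $E$ are symmetric with entries in $\mathcal V_{2d}$, then

$$\|A\circ E\|_*\le\|A\|_2\|E\|_2,\qquad\|A\|_*\le\sqrt m\,\|A\|_2.\tag{7}$$

The first bound follows from $4A\circ E=(\lambda A+E/\lambda)^2-(\lambda A-E/\lambda)^2$ on optimizing $\lambda>0$. The second is the case $E=I$.

The next lemma removes the restriction on the degree of $E$.

**Lemma 3** *Let $0<t\le1$, let $K\ge1$ be an integer, and put $d=\ell K$ with $\ell=\lceil C_0t^{-1}\log(2/t)\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $\Gamma=\Pi_{\le d}S_{t/2}$. For symmetric $A$ with entries in $\mathcal V_K$ and symmetric $E$ with entries in $L^4(\mu)$,*

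$$\|\Gamma(A\circ E)\|_*\le2\|A\|_2\|E\|_2.$$

**Proof.** Split $E$ into levels and use (S2). Levels above $d+K$ contribute nothing. The product $A\circ\Pi_{\le d-K}E$ is unaffected by $\Pi_{\le d}$, so by (7) it contributes at most $\|A\|_2\|E\|_2$.

There remain the $2K$ levels $n$ with $d-K<n\le d+K$. Fix one and put $F=A\circ\Pi_nE$. By (7), $\|F\|_*\le\|A\|_2\|E\|_2$. The levels of $F$ lie in $J=\{n-K,\dots,n+K\}$, and $J\subset[d/2,2d]$ because we may assume $\ell\ge4$.

With $s=1/(2d)$, Lagrange interpolation gives

$$\Pi_jF=\prod_{i\in J\setminus\{j\}}\frac{S_s-e^{-si}}{e^{-sj}-e^{-si}}\;F\qquad(j\in J).$$

Each numerator has operator norm at most 2 for $\|\cdot\|_*$. Each denominator has absolute value at least $|i-j|/(2ed)$. Since $\prod_{i\ne j}|i-j|\ge(K!)^2\ge(K/e)^{2K}$, we obtain

$$\|\Pi_jF\|_*\le(4e^2\ell)^{2K}\|F\|_*.$$

The operator $\Gamma$ multiplies each level in $J$ by a number between 0 and $e^{-td/4}$. Hence the remaining levels contribute at most $\|A\|_2\|E\|_2$ times

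$$2K(2K+1)\,e^{-td/4}(4e^2\ell)^{2K}\le\big(144e^4\ell^2e^{-t\ell/4}\big)^K.$$

For $C_0$ large enough this is at most 1. □

**Theorem 1** *Let $0<t\le1$ and $0<\eta\le1/2$. There is a positive integer*

$$d\le C\,t^{-2}\log(2/t)\log^2(1/\eta),$$

*depending only on $t$ and $\eta$, such that $\Lambda=\Pi_{\le d}S_t$ has the following property in cases (G) and (F). For every $m$ and every $\mathbb S^m_+$-valued function $F$ with $\|F\|_4<\infty$,*

$$\Lambda F=\Sigma_1-\Sigma_2,\qquad\Sigma_1,\Sigma_2\in\mathcal C_{4d},\qquad\mathbb E\operatorname{tr}\Sigma_2\le\eta\,m\,\|F\|_4.$$

**Proof.** Normalize $\|F\|_4=1$. Put

$$\xi=\eta/16,\qquad L=\lceil2\log_2(1/\xi)\rceil,\qquad\sigma=t/(2L),\qquad K=\lceil2\sigma^{-1}\ln(1/\xi)\rceil.$$

Take $d$ and $\Gamma$ from Lemma 3. Then $d$ satisfies the stated bound, and $\Lambda=\Gamma S_{L\sigma}$.

*Step 1: extracting squares.* Let $F_0=F$ where $|F|\le1/\xi$, and $F_0=0$ elsewhere. Then $\|F-F_0\|_2\le\xi$ and $\|F_0\|_2\le1$. Define recursively

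$$a_l=F_l^{1/2},\qquad b_l=S_\sigma a_l,\qquad F_{l+1}=S_\sigma F_l-b_l^2.$$

At each $z$, apply Lemma 2 to $a_l$ evaluated at the noisy copy of $z$. This gives $0\preceq F_{l+1}\preceq S_\sigma F_l$ and $|F_{l+1}|^2\le\frac12S_\sigma|F_l|^2$. By induction,

$$F_l\preceq\xi^{-1}I,\qquad0\preceq b_l\preceq\xi^{-1/2}I,\qquad\|F_l\|_2\le2^{-l/2},\qquad\|a_l\|_2^2=\mathbb E\operatorname{tr}F_l\le\sqrt m\,2^{-l/2}.\tag{8}$$

In particular $\|F_L\|_2\le\xi$. The recursion telescopes to

$$S_{L\sigma}F_0=F_L+\sum_{l<L}S_{(L-1-l)\sigma}(b_l^2).\tag{9}$$

*Step 2: truncating the square roots.* Write $b_l=A_l+E_l$ with $A_l=\Pi_{\le K}b_l$. By (S1),

$$\|A_l\|_2\le\|a_l\|_2,\qquad\|E_l\|_2\le e^{-\sigma K}\|a_l\|_2\le\xi^2\|a_l\|_2.$$

Insert $b_l^2=A_l^2+A_l\circ E_l+b_l\circ E_l$ in (9) and apply $\Gamma$. We obtain $\Lambda F=\Sigma+\Delta$, where

$$\Sigma=\sum_{l<L}S_{(L-1-l)\sigma}\Gamma(A_l^2),$$

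$$\Delta=\Lambda(F-F_0)+\Gamma F_L+\sum_{l<L}S_{(L-1-l)\sigma}\big[\Gamma(A_l\circ E_l)+\Gamma(b_l\circ E_l)\big].$$

Since $2K\le d$, we have $\Gamma(A_l^2)=S_{t/2}(A_l^2)$. Therefore $\Sigma\in\mathcal C_{4d}$ by (S3).

*Step 3: the error.* Bound the terms $\Gamma(A_l\circ E_l)$ by Lemma 3. Bound all other terms by the second inequality in (7), using $\|b_l\circ E_l\|_2\le\xi^{-1/2}\|E_l\|_2$. With (8), this gives

$$\begin{aligned}\|\Delta\|_*&\le2\sqrt m\,\xi+\sum_{l<L}\Big(2\xi^2\|a_l\|_2^2+\sqrt m\,\xi^{3/2}\|a_l\|_2\Big)\\&\le m\xi\Big(2+2\sum_{l\ge0}2^{-l/2}+\sum_{l\ge0}2^{-l/4}\Big)<16m\xi=\eta m.\end{aligned}$$

Thus $\Delta=\Sigma_3-\Sigma_2$ with $\Sigma_2,\Sigma_3\in\mathcal C_{4d}$ and $\mathbb E\operatorname{tr}\Sigma_2\le\eta m$. Take $\Sigma_1=\Sigma+\Sigma_3$. □

## 4 Approximation of problem (P) by a conic optimization problem

Throughout this section $0<\varepsilon\le1$, $\theta=1+\varepsilon$, and $t=\ln\theta\ge\varepsilon/2$. By (S1), the operator $\Lambda$ of Theorem 1 preserves means, contracts $L^2(\mu)$, and maps policies to policies. It also maps any affine function of $\theta z$ to the same affine function of $z$.

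### 4.1 Programs with hard constraints

The first application does not use the assumptions on $\mathcal W$. The first-stage decision is regarded as part of the data.

**Theorem 2** *Assume (G) or (F). Let $g$ be a convex quadratic function, and let $F_i(y,z)\in\mathbb S^{m_i}$ be any family of functions that are jointly affine in $(y,z)$. Let $0<\eta\le1/2$ and*

$$k\ge C\varepsilon^{-2}\log(2/\varepsilon)\log^2(1/\eta).$$

*Suppose that a policy $y\in L^4(\mu)$ satisfies $F_i(y(\tilde z),\theta\tilde z)\succeq0$ almost surely under $\mu$ for all $i$. Then there is a policy $\hat y$ with entries in $\mathcal V_k$ such that, for every $\mathbb P\in\mathcal P_k$ and every $i$,*

$$\mathbb E_{\mathbb P}\,g(\hat y)\le\mathbb E\,g(y),\qquad\mathbb E_{\mathbb P}\operatorname{tr}\big[F_i(\hat y,\tilde z)^-\big]\le\eta\,m_i\,\|F_i(y,\theta\tilde z)\|_4.$$

**Proof.** Choose $C$ so that $k\ge4d$, and take $\hat y=\Lambda y$. Since $g(\hat y)\in\mathcal V_{2d}$, its expectation is the same under $\mathbb P$ and $\mu$. It is at most $\mathbb Eg(y)$ because $\Lambda$ preserves means and contracts $L^2(\mu)$.

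Next, $F_i(\hat y,z)=\Lambda[F_i(y,\theta z)]=\Sigma_1-\Sigma_2$ as in Theorem 1. The trace of its negative part is at most $\operatorname{tr}\Sigma_2$ at every point, and $\operatorname{tr}\Sigma_2\in\mathcal V_k$. □

For a quadratic program, all $m_i$ equal 1. The order $k$ and the relative violation of each constraint are then independent of the numbers of stages, variables, constraints and random factors.

### 4.2 The worst-case value

To pass from small violations to a bound on the value, we need a nearly optimal policy whose cost has a controlled fourth moment.

**Lemma 4** *Assume (4). For every $\alpha>0$ there is a bounded policy $y$ whose cost $\phi(z)=\psi(x,y(z),\theta z)$ satisfies*

$$\mathbb E\phi\le Q(x,\theta)+\alpha,\qquad\|\phi\|_4\le(2N+1)R(x,\theta).$$

**Proof.** The function $\psi$ is Lipschitz in $y$. By clipping, restricting $y$ to a sufficiently large cube centered at 0 raises the optimal value by at most $\alpha$.

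Solve the restricted problem by dynamic programming. Put $V_N=\psi(x,y,\theta z)$, let $J_s$ be the minimum of $V_s$ over $y^s$, and let $V_{s-1}$ be the expectation of $J_s$ over $z^s$. These functions are continuous, so Borel minimizers exist. The blocks are independent under $\mu$, so these minimizers form an optimal policy. Along it,

$$\phi=V_0+\sum_{s=1}^N(J_s-V_{s-1}).$$

Comparison with $y=0$ gives $0\le V_0\le R(x,\theta)$.

Let $\hat z$ be $z$ with block $s$ independently resampled. For fixed decisions, this changes $\psi$ by at most $\omega(r(\theta z)-r(\theta\hat z))$. That bound depends only on the two copies of block $s$. It is preserved by the minimizations and later expectations, so it also bounds the change in $J_s$. Jensen's inequality now gives $\|J_s-V_{s-1}\|_4\le2R(x,\theta)$. □

**Theorem 3** *Assume (G) or (F) and the conditions of Section 2.3. Let $0<\delta\le1/2$, and let $k$ be even with*

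$$k\ge C\,\frac{\log(2/\varepsilon)}{\varepsilon^2}\,\log^2\frac{\kappa N}{\delta}.\tag{10}$$

*Then, for every $x$,*

$$Q(x,1)\le Q_k(x)\le U_k(x)\le Q(x,1+\varepsilon)+\delta R(x,1+\varepsilon).\tag{11}$$

*In particular, $U_k(x)-Q(x,1)\le(2\varepsilon+\delta)R(x,1+\varepsilon)$.*

**Proof.** By Lemma 1, only the last inequality in (11) needs proof. Assume (4) and take $y$ and $\phi$ from Lemma 4.

Let $Y(z)$ be the least-norm minimizer in (5) for $v=r(\theta z)-By(z)$. It is a Borel function, and

$$Y\succeq0,\qquad\mathcal G^*Y+By=r(\theta z),\qquad|Y|\le\operatorname{tr}Y=\phi.$$

Apply Theorem 1 with $\eta=\delta/(\kappa m(2N+1))$. Since $m\le\kappa$, condition (10) ensures $k\ge4d$. We obtain

$$\mathcal G^*\Lambda Y+B\Lambda y=r(z),\qquad\Lambda Y=\Sigma_1-\Sigma_2,\qquad\kappa\,\mathbb E\operatorname{tr}\Sigma_2\le\delta R(x,\theta).$$

It remains to remove $\Sigma_2$. By (5) with $v=-\mathcal G^*I$, there is a constant matrix $Y_1\succeq0$ such that

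$$\mathcal G^*(I+Y_1)=0,\qquad\operatorname{tr}(I+Y_1)=\max_{w\in\mathcal W}\operatorname{tr}G(w)=\kappa.$$

Put

$$\hat Y=\Lambda Y+(\operatorname{tr}\Sigma_2)(I+Y_1)=\Sigma_1+\big[(\operatorname{tr}\Sigma_2)I-\Sigma_2\big]+(\operatorname{tr}\Sigma_2)Y_1.$$

The first and last terms on the right belong to $\mathcal C_k$. So does the bracket, by the identity

$$|v|^2I-vv'=\sum_{i<j}(v_ie_j-v_je_i)(v_ie_j-v_je_i)',$$

where the $e_i$ are the coordinate vectors. Hence $(\Lambda y,\hat Y)$ is feasible in (3). Its value is

$$\mathbb E\phi+\kappa\,\mathbb E\operatorname{tr}\Sigma_2\le Q(x,\theta)+\alpha+\delta R(x,\theta).$$

Letting $\alpha\to0$ completes the proof. □

Suppose that $R(x,1+\varepsilon)\le R$ on $X$. Minimizing $f_1+U_k$ over $X$ then solves (P), or its multistage version, to within $(2\varepsilon+\delta)R$. The resulting decision and policy are within the same tolerance of optimal for every ambiguity set between $\{\mu\}$ and $\mathcal P_k$. For fixed $\varepsilon$, the program has quasi-polynomial size whenever $\kappa$ and $1/\delta$ are at most quasi-polynomial in the size of the instance. For two stages the condition on $\kappa$ is automatic.

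### 4.3 Moment conditions on a bounded support

We now turn to bounded supports, as in [22]. Let $\mu$ have independent components of mean zero. Let $[a_i,b_i]$, with $a_i<0<b_i$, be the convex hull of the support of $\tilde z_i$. In this subsection $\mathcal P_k$ consists of the distributions on $\prod_i[a_i,b_i]$ with the same mixed moments as $\mu$ up to order $k$. Put

$$\beta=\min_i\frac{\min\{\mathbb E(\theta\tilde z_i-b_i)_+,\ \mathbb E(a_i-\theta\tilde z_i)_+\}}{b_i-a_i}>0,\qquad n=\lceil(\varepsilon\beta)^{-2}\rceil.$$

For uniform marginals, for example, $\beta\ge\varepsilon^2/16$.

Given $z$, let $\tilde u_i$ be the average of $n$ independent variables with values in $\{a_i,b_i\}$ and mean $z_i$, independently for each $i$. Let $\nu$ be the distribution of $\tilde u$ when $\tilde z\sim\mu$. It is of type (F), and it is determined by the marginal moments of $\mu$ up to order $n$. A superscript $\nu$ indicates that $\nu$ is the reference distribution.

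**Theorem 4** *Under the conditions of Section 2.3, let $\delta$ and $k$ be as in Theorem 3. Then, for every $x$,*

$$Q(x,1)\le Q_{nk}(x)\le U_k^\nu(x)\le Q(x,\theta^2)+\delta R(x,\theta^2).$$

**Proof.** The first inequality is clear. Conditional probabilities concerning $k$ coordinates of $\tilde u$ are polynomials in $z$ of degree at most $nk$. Hence, under any $\mathbb P\in\mathcal P_{nk}$, the vector $\tilde u$ is $k$-wise independent with the marginals of $\nu$.

Let $(y,Y)$ be feasible in (3) for $\nu$. Extend each $y^s$ by zero to grid points of its domain that have $\nu$-probability zero. Then $\hat y(z)=\mathbb E[y(\tilde u)\mid z]$ is a policy. The function $\psi$ is jointly convex in $(y,z)$, and $\mathbb E[\tilde u\mid z]=z$. Therefore

$$\mathbb E_{\mathbb P}\psi(x,\hat y(\tilde z),\tilde z)\le\mathbb E_{\mathbb P}\psi(x,y(\tilde u),\tilde u)\le\mathbb E_\nu\langle G_0,Y\rangle.$$

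This proves the second inequality.

Under $\mu$ we have $\mathbb E|\tilde u_i-\tilde z_i|\le(b_i-a_i)/(2\sqrt n)\le(1-1/\theta)\beta(b_i-a_i)$. Thus, for $0\le s\le b_i$,

$$\mathbb E(\tilde u_i-s)_+\le\theta^{-1}\mathbb E(\theta\tilde z_i-s)_++(1-1/\theta)\beta(b_i-a_i)\le\mathbb E(\theta\tilde z_i-s)_+.$$

For $s>b_i$ the left side vanishes. For $s\le0$ the same argument applies to $(s-\cdot)_+$. Since the means agree, $\tilde u_i$ is dominated by $\theta\tilde z_i$ in the convex order.

By Strassen's theorem [21], convex domination implies the existence of a martingale coupling. We can therefore couple $\tilde u\sim\nu$ and $\tilde z\sim\mu$ anew, independently across coordinates, so that $\mathbb E[\theta\tilde z_i\mid\tilde u_i]=\tilde u_i$. Conditioning on $\tilde u$ maps policies to policies. Jensen's inequality gives $Q^\nu(x,\theta)\le Q(x,\theta^2)$ and $R^\nu(x,\theta)\le R(x,\theta^2)$. Theorem 3 for $\nu$ now yields the last inequality. □

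For the quadratic cost (1), Theorem 4 applies through Example 1 whenever $H\succeq0$ on the box. By Lemma 1 the conic bound is then accurate to within $(4\varepsilon+\delta)R(x,\theta^2)$. The quantity $Q(x,\theta^2)$ refers to the lifted cost of Example 1. It agrees with the quadratic model if $H\succeq0$ on the enlarged box as well.

## 5 Lower bounds on the order of the moments

In (10), neither the logarithmic dependence on the size nor the polynomial dependence on $1/\varepsilon$ can be removed. The examples have two stages and linear recourse. They involve no first-stage decision, so we omit $x$.

**Theorem 5** *(a) Let $\mu$ be Gaussian or uniform on signs. For every $\theta\ge1$ there is $C_\theta$ such that, for every $k\ge4$, some instance with $m\le e^{C_\theta k}$ has $Q_k>Q(\theta)+R(\theta)$.*

*(b) Let $\mu$ be Gaussian. For every $k\ge2$ some instance with $Z=1$ and $m=2$ has $Q_k-Q(1)\ge ck^{-4}R(\theta)$ for all $\theta\in[1,2]$. Hence (11) can hold for all instances only if $2\varepsilon+\delta\ge ck^{-4}$.*

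**Proof.** (a) Let $Z=\ell k$. By the Richter–Tchakaloff theorem [14], $\mathcal P_k$ contains a distribution $\mathbb P$ with at most $\dim\mathcal V_k\le(e(\ell+1))^k$ atoms. Let $v_1,\dots,v_J$ be its nonzero atoms scaled to unit length, and put

$$\psi(z)=\max\{0,v_1'z,\dots,v_J'z\}.$$

This has the form (2), with $\mathcal W$ a simplex and $m=J+1$.

On the atoms of $\mathbb P$ we have $\psi(z)=|z|$. Moreover $\mathbb E_{\mathbb P}|\tilde z|^2=Z$ and $\mathbb E_{\mathbb P}|\tilde z|^4\le3Z^2$. Hölder's inequality gives $Q_k\ge\sqrt{\ell k/3}$. On the other hand, the standard bound for a maximum of sub-Gaussian variables gives

$$Q(\theta)\le R(\theta)\le2\theta\big\|\max_j|v_j'\tilde z|\big\|_4\le C\theta\sqrt{k\log(e(\ell+1))}.$$

It suffices to choose $\ell$ large in terms of $\theta$.

(b) Let $\mathbb P\in\mathcal P_k$ be the Gauss–Hermite rule with $k$ nodes, all of which lie in $[-2\sqrt k,2\sqrt k]$. Put

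$$g(s)=\mathbb E_{\mathbb P}(\tilde z-s)_+-\mathbb E(\tilde z-s)_+.$$

The first two moments agree, so $\int g=0$. Outside the range of the nodes, $g\le0$.

Some subinterval of $[-1,1]$ of length $1/k$ contains no node, and on it $g''\le-c$. Hence $\int|g|\ge ck^{-3}$. It follows that $g(s)\ge ck^{-7/2}$ for some $|s|\le2\sqrt k$. For $\psi(z)=(z-s)_+$ we have $R(\theta)\le C\sqrt k$, which proves the first claim. The second follows from Lemma 1. □

## 6 Concluding remarks

For fixed recourse with a bounded dual set, and for a Gaussian or bounded product reference, moments of polylogarithmic order remove the cost of ambiguity up to a slight enlargement of the noise and a small additive error. They also give a conic approximation in which recourse is adaptive. The required order is independent of the number of random factors. Its dependence on the horizon is polylogarithmic in $\kappa N$.

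For two stages and fixed accuracy, the best order lies between $\log m$ and $\log^2m$. We have not closed this gap, which is related to the lower bounds on semidefinite lifts studied in [16]. To see the relation, let a linear image of $\mathcal W$ lie in $[-1,1]^Z$ and contain the support of a $k$-wise independent distribution of uniform signs. For its support function we have $Q_k=Z$ and $R\le4Z$. By Theorem 3 with $\delta=\varepsilon\le1/2$, the mean of this function over all signs is at least $(1-5\varepsilon)Z$ unless $m\ge\varepsilon\exp(c_\varepsilon\sqrt k)$. An order $O(\log m)$ would replace $\sqrt k$ by $k$.

The results assume exact moments, and they bound the size of the conic program rather than the bit complexity of solving it. They do not cover a random set $\mathcal W$ or a random matrix $B$, because smoothing does not commute with multiplication by $z$.
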